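# One Disjunction Makes Dynamic Controllability Strongly PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal planners must weigh the expressiveness of a network formalism against the cost of checking it. Dynamic controllability takes polynomial time for simple temporal networks with uncertainty (STNUs), and Bhargava and Williams showed that it is PSPACE-hard when arbitrarily many disjunctive constraints are added. We show that one is enough. The problem is PSPACE-complete for networks whose timepoints occur in a fixed order, whose bounds are polynomially bounded integers, and whose only disjunction is a constraint $Y-X\in\{\alpha,\beta\}$. Adding one constraint $X\neq Y$ to an STNU also gives PSPACE-hardness.

The reason is that one disjunction can simulate many. Over a finite horizon, disjunctive requirement constraints with $d$ disjuncts in total can be replaced by a single one and $O(d)$ new timepoints, without changing the valid dynamic strategies on the original timepoints. An example shows that $\Omega(d)$ new contingent links can be necessary. In contrast, dynamic controllability stays polynomial when only the contingent durations are disjunctive. With any fixed number of two-timepoint disjunctions, strong controllability stays in P and weak controllability stays in coNP.

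## 1. Introduction

A modeler who needs to react to uncertain durations has a strong incentive to use an STNU, because its dynamic controllability can be checked in polynomial time [13]. Real plans often almost fit this model. Two activities may share a tool, for instance, so that one has to finish before the other starts, while every other constraint is an interval.

Bhargava and Williams [2] classified the controllability problems of networks with disjunctions. They proved that dynamic controllability is PSPACE-complete, and recommended removing disjunctions where possible. Their reduction uses disjunctions for every variable and clause of a formula, so it does not address plans that almost fit. For such plans one might expect an efficient algorithm. Without uncertainty, $k$ two-way disjunctions cost only a factor of $2^k$, and in dense time any number of constraints $X\ne Y$ can be handled in polynomial time [11].

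Our main contribution is to show that the whole jump from P to PSPACE happens at the first disjunction. It happens even when the order of all events is known, at most one uncertain activity runs at a time, and numbers are written in unary. The proof gives a general way to exchange disjunctions for ordinary contingent links, and we show that its exchange rate is optimal up to a constant factor. Table 1 summarizes the resulting classification.

| Disjunctive requirement constraints | Strong | Weak | Dynamic |
|---|---|---|---|
| none | **P** | **coNP-complete** | **P** |
| at most $k$, for fixed $k\geq1$ | **P** | **coNP-complete** | **strongly PSPACE-hard** |
| unrestricted [2] | NP-complete | $\Pi_2^P$-complete | PSPACE-complete |

*Table 1: Controllability when each disjunction relates two timepoints. Contingent durations may be disjunctive in every row. Bold entries are proved here for real-valued time; the first row extends the known results for STNUs. The upper bounds of [2] assume fixed-precision time, and in that model they also make our hardness result a completeness result.*

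Other extensions of temporal networks add observed propositions [3] or discrete decisions [5], and general networks can be checked by translation to timed games [4]. We use no propositions, and we return to decisions in the discussion.

## 2. Background

This section defines the networks and their controllability problems. It then reviews the results on quantified formulas that are closest to our technique.

### 2.1 Temporal Networks

**Definition 1. TCSPU [2, 15].** A temporal constraint satisfaction problem with uncertainty consists of:

- a set of *executable* timepoints, including a reference timepoint $Z$, and a set of *contingent* timepoints;
- for each contingent timepoint $C$, a *contingent link* from an executable timepoint $A_C$, whose set of durations $D_C$ is a finite union of closed bounded intervals with $0<\min D_C<\max D_C$;
- *requirement constraints* $Y-X\in S$ on distinct timepoints, where $S$ is a finite union of closed, possibly unbounded, intervals.

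The finite endpoints of these intervals, called *bounds*, are rational. A requirement constraint is an *interval constraint* if $S$ is an interval, and is *disjunctive* otherwise. We always include the interval constraints $T-Z\ge0$ for all other timepoints $T$.

A *$k$-TCSPU* has at most $k$ disjunctive requirement constraints. An *STNU* [16] is a 0-TCSPU in which every $D_C$ is an interval. A *DTNU* [15] extends a TCSPU by allowing requirement constraints $\bigvee_j(l_j\le Y_j-X_j\le u_j)$ that involve different pairs of timepoints.

The *distance graph* of a set of interval constraints has an edge from $X$ to $Y$ of weight $w$ for each inequality $Y-X\le w$. The constraints are satisfiable exactly when this graph has no negative cycle [6]. Their solutions are closed under pointwise minimum and under adding the same constant to all timepoints.

### 2.2 Controllability

A *scenario* $\omega$ gives each link a duration $\omega_C\in D_C$. A *strategy* $\sigma$ gives each scenario a real-valued schedule $\sigma_\omega$ with $\sigma_\omega(Z)=0$ and $\sigma_\omega(C)=\sigma_\omega(A_C)+\omega_C$. It is *valid* if all these schedules satisfy the requirement constraints.

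**Definition 2. Dynamic strategy.** A strategy is *dynamic* if the following holds for every executable $X$ and all scenarios $\omega,\omega'$:

> $(\dagger)$ If $\sigma_\omega(X)<\sigma_{\omega'}(X)$, then some contingent timepoint $C$ has $\omega_C\ne\omega'_C$ and $\min\{\sigma_\omega(C),\sigma_{\omega'}(C)\}<\sigma_\omega(X)$.

We call such a $C$ a *witness*. This restates the usual condition that decisions depend only on links that have already ended [9]. Indeed, under that condition the earliest difference between two schedules can only be the end of a link whose durations differ.

A network is *weakly controllable* if it has a valid strategy, and *dynamically controllable* if it has a valid dynamic strategy. It is *strongly controllable* if it has a valid strategy whose executable times do not depend on the scenario. For STNUs, strong and dynamic controllability are in P [16, 13], and weak controllability is coNP-complete [12].

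**Definition 3. Sequential network.** A network with timepoints $Z=T_0,T_1,\dots,T_n$ is *sequential* if:

- it has constraints $T_i-Z\in W_i$ for pairwise disjoint bounded intervals $\{0\}<W_1<\dots<W_n$;
- every link joins two consecutive timepoints and has an interval of durations.

We will use the following immediate consequence of $(\dagger)$.

**Observation.** Suppose that a strategy always places $X$ in an interval $W$, and that each link either always ends before $W$ or always ends after $W$. Then $(\dagger)$ holds for $X$ exactly when the time of $X$ depends only on the durations of the links that end before $W$.

### 2.3 Quantified Formulas

Deciding a quantified Boolean formula (QBF) in conjunctive normal form is PSPACE-complete [14]. Eriksson et al. [7] showed that QBF remains PSPACE-hard when the matrix is a disjunction of four 2-CNF formulas. Their *squishing* technique splits a disjunction in two using fresh existential variables, and lets the universal player choose which part is checked. Lemma 2(ii) below follows that outline.

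Their four disjuncts have unbounded size, whereas our disjunction mentions only two timepoints. In the Boolean setting this difference is decisive. If all clauses outside 2-CNF involve only $k$ variables in total, a QBF can be decided in $2^k$ times polynomial time [8]. Lemma 1 is the step that lets temporal networks escape this behavior.

## 3. Complexity

We first prove the lower bounds and then the upper bounds of Table 1. Finally, we determine the cost of replacing many disjunctions by one.

### 3.1 Hardness Results

We describe our constructions as games between the scheduler and nature, and convert them into networks afterwards. A *term* is an integer, or a variable plus an integer. A *game* starts with some given variables, and each move assigns one new variable.

- In a scheduler move, the value must respect listed lower and upper bounds, which are terms in earlier variables.
- In a nature move, the value is any point of $[a-L,a+L]$, where $a$ is a term in earlier variables and $L$ is a positive integer.

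All plays considered below obey these rules, and the scheduler will always have a legal move.

A *clause* is a disjunction of *literals* $p\le q$, where $p$ and $q$ are terms. Its *defect* is the minimum of $p-q$ over its literals, so the clause holds exactly when its defect is at most 0. It has *radius* $R$, a positive integer, if its terms lie in $[-R,R]$ in every play.

A *gadget* is a sequence of further moves. It *reduces* a set of clauses to a clause $D$ with *loss* $\lambda$ if:

- **(a)** when all the clauses hold, the scheduler can force $D$ to hold;
- **(b)** when one of the clauses has defect at least $\varepsilon>0$, nature can force $D$ to have defect at least $\varepsilon/\lambda$.

The first gadget makes one clause do the work of two. Nature selects the clause to be tested by making $k$ durations all long or all short. We arrange the literals in a cycle so that every mixed choice satisfies the new clause.

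**Lemma 1.** *Let $k\ge2$, and let the clauses*
$$D^+=\bigvee_{t=0}^{k-1}(a_t\le r_t),\qquad D^-=\bigvee_{t=0}^{k-1}(s_t\le a_t)$$
*have radius $R$. A gadget with $3k$ moves reduces them, with loss 1, to a clause with $k$ literals and radius $2R$.*

*Proof.* Indices are taken modulo $k$. Nature picks $c_t\in[a_t-4R,a_t+4R]$ for every $t$. The scheduler then picks $u_t,v_t\in[-2R,2R]$ subject to
$$u_t\ge s_{t+1}-R,\qquad u_t\ge c_t-3R,\qquad v_t\le r_{t-1}+R,\qquad v_t\le c_t+3R .$$
The new clause is
$$D=\bigvee_{t=0}^{k-1}(u_t\le v_{t+1}).$$

For (a), call $t$ *low* if $c_t\le a_t$ and *high* otherwise. The scheduler plays
$$(u_t,v_t)=\begin{cases}(s_{t+1}-R,\ a_t-R)&\text{if $t$ is low,}\\ (a_t+R,\ r_{t-1}+R)&\text{if $t$ is high.}\end{cases}$$

We check the four bounds. For low $t$, both values lie in $[-2R,0]$. The first bound is an equality, and the others follow from
$$c_t-3R\le-2R,\qquad r_{t-1}+R\ge0,\qquad c_t\ge a_t-4R.$$
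For high $t$, both values lie in $[0,2R]$. The third bound is an equality, and the others follow from
$$s_{t+1}-R\le0,\qquad c_t\le a_t+4R,\qquad c_t+3R\ge2R.$$

If all indices are high, then $u_t\le v_{t+1}$ says $a_t\le r_t$, so $D$ follows from $D^+$. If all are low, it says $s_{t+1}\le a_{t+1}$, so $D$ follows from $D^-$. Otherwise some low index $t$ is followed on the cycle by a high index, and $u_t\le0\le v_{t+1}$.

For (b), suppose that $D^+$ has defect at least $\varepsilon$. Nature plays $c_t=a_t+4R$ for all $t$. Then $u_t\ge a_t+R$ and $v_{t+1}\le r_t+R$, so $u_t-v_{t+1}\ge\varepsilon$ for all $t$. If instead $D^-$ has defect at least $\varepsilon$, nature plays $c_t=a_t-4R$ for all $t$. Then $u_t\ge s_{t+1}-R$ and $v_{t+1}\le a_{t+1}-R$, with the same conclusion. ∎

Lemma 1 needs the two clauses to share the terms $a_t$. There are two useful ways to arrange this.

**Lemma 2.** *For clauses of radius $R$, there are gadgets with $O(k)$ moves that reduce each of the following to one clause with $k\ge2$ literals and radius $6R$:*

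*(i) two clauses with $k$ literals in total, with loss 1;*

*(ii) one clause with at most $2k-1$ literals, with loss 2.*

*Proof.* (i) Name the terms so that the clauses are $\bigvee_{t<j}(a_t\le r_t)$ and $\bigvee_{j\le t<k}(s_t\le a_t)$. Pad them by setting $r_t=a_t-2R$ for $t\ge j$ and $s_t=a_t+2R$ for $t<j$. Each added literal fails by $2R$, and no original literal fails by more, so the defects do not change. The padded clauses have radius $3R$, and Lemma 1 applies.

(ii) Repeating literals if necessary, write the clause as
$$(p_0\le q_0)\ \vee\ \bigvee_{t=1}^{k-1}(p_t\le q_t)\ \vee\ \bigvee_{t=1}^{k-1}(p'_t\le q'_t).$$
The scheduler picks $a_0\in[-R,R]$, and $a_t\in[p_t-R,\ q'_t+R]$ for $t\ge1$. All these intervals contain 0. We then apply Lemma 1 to the following clauses of radius $2R$:
$$D^+=(a_0\le q_0)\vee\bigvee_{t\ge1}(a_t\le q_t-R),\qquad D^-=(p_0\le a_0)\vee\bigvee_{t\ge1}(p'_t+R\le a_t).$$

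For (a), the scheduler satisfies both clauses as follows, setting the remaining $a_t$ to 0.

- If $p_0\le q_0$, take $a_0=p_0$.
- If $p_t\le q_t$ for some $t\geq1$, take $a_t=p_t-R$ and $a_0=p_0$.
- If $p'_t\le q'_t$ for some $t\geq1$, take $a_t=q'_t+R$ and $a_0=q_0$.

For (b), suppose that the original defect is at least $\varepsilon$. For $t\ge1$, every legal choice gives
$$a_t-(q_t-R)\ge p_t-q_t\ge\varepsilon,\qquad (p'_t+R)-a_t\ge p'_t-q'_t\ge\varepsilon.$$
Also $(a_0-q_0)+(p_0-a_0)\ge\varepsilon$. Hence $D^+$ or $D^-$ has defect at least $\varepsilon/2$, and nature knows which before it moves. ∎

Alternating these two gadgets lets us check an entire formula with one disjunction.

**Lemma 3.** *Let $F$ be a set of clauses of radius $R$ with $\ell\ge2$ literals in total. Put*
$$h=4\lceil\log_2\ell\rceil,\qquad\lambda=2^h,\qquad g=2\cdot6^hR.$$
*One can construct in polynomial time a gadget with $O(\ell)$ moves, ending with scheduler variables $x$ and $y$, such that:*

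*(a) if all clauses of $F$ hold, the scheduler can force $y-x\in\{-g,g\}$;*

*(b) if some clause has defect at least $\varepsilon>0$, nature can force $|y-x|\le g-\varepsilon/\lambda$.*

*All values chosen in the gadget are $O(g)=R\,\ell^{O(1)}$ in absolute value.*

*Proof.* We first bring every clause to two literals. A single literal is repeated. A clause with $w\ge3$ literals is reduced by Lemma 2(ii) to one with $w'$ literals, where $w'-1=\lceil(w-1)/2\rceil$. Iterating takes at most $\lceil\log_2\ell\rceil$ gadgets and $O(w)$ moves.

Next we combine the clauses along a balanced binary tree. At each internal node, Lemma 2(i) turns two clauses of two literals into one clause of four. Two uses of Lemma 2(ii) shorten it to three literals and then to two. This takes $O(1)$ moves per node.

Each original clause passes through at most $h$ gadgets, so the final clause has radius $\rho=6^hR$. If $F$ holds, the scheduler keeps every intermediate clause true. If a clause has defect at least $\varepsilon$, nature uses property (b) along that clause's path to the root and plays interval endpoints elsewhere. The final defect is then at least $\varepsilon/\lambda$.

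Write the final clause as $(p\le q)\vee(p'\le q')$. The scheduler picks
$$x\in[p'-\rho,\ q+\rho],\qquad y\in[p-\rho,\ q'+\rho].$$
Both intervals contain 0. If $p\le q$, then $(x,y)=(p+\rho,p-\rho)$ is legal and gives $y-x=-g$. If $p'\le q'$, then $(x,y)=(p'-\rho,p'+\rho)$ is legal and gives $y-x=g$. This proves (a). Every legal choice satisfies
$$-g+(p-q)\ \le\ y-x\ \le\ g-(p'-q'),$$
which proves (b). ∎

To turn a game into a network, we give each move its own window of time.

**Lemma 4.** *Let $N_0$ be a network whose interval constraints confine all timepoints to $[0,H]$, for an integer $H$. Let $\Gamma$ be a game with $n$ moves whose given variables are these timepoints. Let the integer $B$ bound the absolute values of all constants and chosen values in $\Gamma$.*

*Then $N_0$ can be extended by $O(n)$ timepoints, using only interval constraints and interval links with integer bounds of size $O(H+nB)$, so that each chosen variable equals a new timepoint minus a constant. The valid dynamic strategies of the extension are exactly those that follow a valid dynamic strategy of $N_0$ and then a scheduler strategy for $\Gamma$. If $N_0$ consists only of $Z$, the extension is a sequential STNU.*

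*Proof.* Immediately before each nature move in $[a-L,a+L]$, insert a scheduler move whose lower and upper bounds are both $a$. Number the chosen variables $v_1,v_2,\dots$, and put $\Delta=2B+1$. Represent $v_i$ by the timepoint
$$T_i=v_i+H+i\Delta,$$
and confine $T_i$ to within $B$ of $H+i\Delta$. These windows are disjoint and come after $H$.

Each bound on a scheduler move becomes an interval constraint, with constants measured from $Z$. A nature move $v_i$ becomes a link from $T_{i-1}$ to $T_i$ with the positive durations $[\Delta-L,\Delta+L]$. Schedules that satisfy the new constraints now correspond exactly to plays of $\Gamma$.

Consider a valid strategy. By the Observation, $(\dagger)$ holds for a new executable timepoint exactly when its time depends only on earlier durations. This is the information available to the scheduler in $\Gamma$. A new link ends after $H$, so it is never a witness for an old timepoint. Thus $(\dagger)$ holds for the old executable timepoints exactly when they ignore the new durations and follow a dynamic strategy of $N_0$. ∎

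**Lemma 5.** *From a QBF $\Phi$ with $n$ variables and $\ell\geq2$ literal occurrences, one can construct in polynomial time a sequential STNU $N$, executable timepoints $X,Y$, and integers $\alpha<\beta$ such that:*

- *if $\Phi$ is true, $N$ with the added constraint $Y-X\in\{\alpha,\beta\}$ is dynamically controllable;*
- *if $\Phi$ is false, $N$ with the weaker added constraint $Y-X\notin(\alpha,\beta)$ is not dynamically controllable.*

*The network has $O(n+\ell)$ timepoints, and all bounds, including $\alpha$ and $\beta$, are polynomially bounded integers.*

*Proof.* Let $\lambda$ be as in Lemma 3; it depends only on $\ell$. For each variable $z_i$ of $\Phi$, in quantifier order, a value $w_i\in[-\lambda,\lambda]$ is chosen. The scheduler chooses it if $z_i$ is existential, and nature chooses it otherwise. We read $w_i\ge0$ as true and $w_i<0$ as false. Literals are translated as follows.

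| | $z_i$ | $\neg z_i$ |
|---|---|---|
| $z_i$ existential | $\lambda\le w_i$ | $w_i\le-\lambda$ |
| $z_i$ universal | $0\le w_i$ | $w_i\le0$ |

The translated clauses have radius $\lambda$. We append the gadget of Lemma 3.

If $\Phi$ is true, the scheduler follows a winning Boolean strategy using the values $\pm\lambda$. Every true Boolean literal then has a true translation. So all clauses hold, and the scheduler forces $y-x\in\{-g,g\}$.

If $\Phi$ is false, nature follows a winning Boolean strategy using the values $\pm\lambda$. Whatever values the scheduler uses, the translation of every false Boolean literal fails by at least $\lambda$. So some clause has defect at least $\lambda$, and nature forces
$$|y-x|\le g-1.\tag{1}$$

Apply Lemma 4 with $N_0=\{Z\}$. Let $X,Y$ represent $x,y$, and take $\alpha=\Delta-g$ and $\beta=\Delta+g$. ∎

The form of the added constraint matters very little.

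**Lemma 6.** *Dynamic controllability is PSPACE-hard for STNUs with one added constraint of any one of the following forms:*

*(i) $X\ne Y$, or $|Y-X|\ge1$, even with polynomially bounded integer bounds;*

*(ii) $Y-X\in S$, where $S$ is any fixed finite union of closed intervals with rational bounds that is not convex.*

*Proof.* Adding an executable copy of a timepoint at a fixed positive delay does not affect which strategies are valid and dynamic on the other timepoints. With two such copies, we can shift the difference between two timepoints by any constant.

(i) Extend the game of Lemma 5 by a nature move $c\in[x-(g-1),\ x+(g-1)]$. If $\Phi$ is true, the scheduler forces $|y-x|=g$, and hence $|y-c|\ge1$. If $\Phi$ is false, nature forces (1) and then plays $c=y$. Apply Lemma 4 and add copies $X,Y$ with $Y-X=y-c$.

(ii) There are rational $s_1<s_2$ in $S$ with no point of $S$ between them. Multiply all bounds in Lemma 5 by $(s_2-s_1)/(\beta-\alpha)$, and use copies to shift the two distinguished differences to $s_1$ and $s_2$. The claim follows because $\{s_1,s_2\}\subseteq S\subseteq\mathbb R\setminus(s_1,s_2)$. ∎

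Lemmas 5 and 6(i) do not depend on time being continuous. Each winning strategy beats every real-valued opponent, and only ever plays the value of a term. The proofs therefore hold over the integers, and over any uniform grid containing them. They also hold if the scheduler may react instantaneously, because every choice is made at least one time unit away from the end of any link.

### 3.2 Completeness

We now give the upper bounds. Here $s$ denotes the size of the input. The arguments for strong and weak controllability are routine extensions of those for STNUs [16, 12]. We include them to show that the effect of the first disjunction is specific to dynamic controllability.

#### 3.2.1 Strong Controllability

**Theorem 7.** *For fixed $k$, strong controllability of $k$-TCSPUs is in P.*

*Proof.* Write each timepoint as $T=E(T)+\omega_T$. Here $E(C)=A_C$ for contingent $C$, while $E(T)=T$ and $\omega_T=0$ for executable $T$. For a constraint $Y-X\in S$, let $K$ be the set of possible values of $\omega_Y-\omega_X$. Fixed executable times satisfy the constraint in all scenarios exactly when
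$$E(Y)-E(X)\in S'=\{z: z+K\subseteq S\}.$$
The set $S'$ is the complement of $(\mathbb R\setminus S)-K$, so it is a union of polynomially many closed intervals and can be computed in polynomial time. It is convex whenever $S$ is. Choosing one interval from each nonconvex $S'$ leaves $s^{O(k)}$ negative-cycle tests. ∎

#### 3.2.2 Weak Controllability

**Theorem 8.** *For fixed $k$, weak controllability of $k$-TCSPUs is coNP-complete.*

*Proof.* Hardness holds already for STNUs [12]. There are at most $s^k$ ways to select one interval from each disjunctive requirement constraint. A selection and a scenario $\omega$ determine a distance graph, in which each link is the equation $C-A_C=\omega_C$. The scenario has no schedule exactly when every selection gives a negative simple cycle.

A certificate of uncontrollability lists one interval of each $D_C$ and one simple cycle for each selection. The cycle lengths are affine functions of $\omega$. Linear programming therefore decides in polynomial time whether some $\omega$ in the listed intervals makes all of them negative. ∎

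#### 3.2.3 Dynamic Controllability

We first show that the disjunctive requirement constraint in Lemma 5 is needed, even if disjunctive durations are available. The propagation rules for STNUs [13] mention only extreme durations, so the next statement may be folklore. We give a direct proof.

**Theorem 9.** *A 0-TCSPU is dynamically controllable if and only if the STNU obtained by replacing each $D_C$ with $[\min D_C,\max D_C]$ is. Hence dynamic controllability of 0-TCSPUs is in P.*

*Proof.* A strategy for the STNU restricts to one for the original network. For the converse we fill in one link at a time. Let it run from $A$ to $C$ with extreme durations $l<u$. Write scenarios as $(\omega,d)$, where $d$ is the duration of this link.

Given a valid dynamic strategy $\sigma$, put $P_\omega=\sigma_{(\omega,u)}$ and $Q_\omega=\sigma_{(\omega,l)}$. The only possible witness between these two schedules is $C$, which never precedes $A$. Hence $P_\omega(A)=Q_\omega(A)$. For $d\in[l,u]$, define
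$$\tau_{(\omega,d)}=\min\{P_\omega,\ Q_\omega+d-l\}.$$
This schedule puts $Z$ at 0, gives the chosen link duration $d$, and preserves all other durations and all interval constraints. So $\tau$ is valid.

To check $(\dagger)$, suppose that $t=\tau_{(\omega,d)}(X)<\tau_{(\omega',d')}(X)$. If $t=P_\omega(X)$, then $P_\omega(X)<P_{\omega'}(X)$. A witness for this inequality is also a witness for $\tau$, because $\tau\le P$.

Otherwise $t=Q_\omega(X)+d-l<P_\omega(X)$. Then $Q_\omega(X)<P_\omega(X)$, so $(\dagger)$ gives $Q_\omega(C)<Q_\omega(X)$. It follows that $\tau_{(\omega,d)}(C)<t$. If $d\ne d'$, then $C$ is a witness. If $d=d'$, then $Q_\omega(X)<Q_{\omega'}(X)$, and a witness for this inequality works for $\tau$ because $\tau\le Q+d-l$. ∎

**Theorem 10.** *Dynamic controllability of sequential 1-TCSPUs is PSPACE-complete. It remains so when the disjunction has the form $Y-X\in\{\alpha,\beta\}$ and all bounds are integers written in unary.*

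*Proof.* Lemma 5 gives hardness. For membership, scale the bounds to integers. By the Observation, the network is dynamically controllable exactly when the scheduler wins the following game. The timepoints are set in order, nature sets the contingent ones, and all requirement constraints must hold at the end.

We use the standard region argument [1]. Call two partial schedules equivalent if they have the same integer parts and the same order of fractional parts, including ties and including $Z$. Equivalent partial schedules satisfy the same constraints, and any move from one can be matched from the other. By backward induction they have the same winner.

If the values before $T_i$ are multiples of $2^{1-i}$, then every move for $T_i$ is equivalent to one that is a multiple of $2^{-i}$. We may therefore restrict both players to such moves. They have polynomially many bits, so depth-first search decides the game in polynomial space. ∎

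### 3.3 Exchanging Disjunctions for Uncertainty

Lemma 3 can be appended to an arbitrary network with a finite horizon. The result preserves the network's strategies as well as its controllability.

**Theorem 11.** *Let $N$ be a DTNU with integer bounds of absolute value at most $W\geq1$, whose interval constraints confine all timepoints to $[0,W]$. Suppose that its disjunctive requirement constraints have $d\ge2$ disjuncts in total.*

*One can replace these constraints, in polynomial time, by a single constraint $Y-X\in\{\alpha,\beta\}$ together with $O(d)$ new timepoints, interval constraints and interval links. The new bounds are integers of size $Wd^{O(1)}$. The valid dynamic strategies of $N$ are exactly the restrictions of those of the new network.*

*Proof.* Let $N_0$ be $N$ without its disjunctive requirement constraints. For each deleted disjunct $l_j\le Y_j-X_j\le u_j$, the scheduler picks $e_j\in[0,1]$. We form the clauses
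$$(e_j\le0)\vee(X_j+l_j\le Y_j),\qquad(e_j\le0)\vee(Y_j\le X_j+u_j),$$
omitting a clause if its bound is infinite. For each deleted constraint, we also form $\bigvee_j(1\le e_j)$ over its disjuncts.

These clauses have radius $2W$ and at most $5d$ literals. A schedule satisfies the deleted constraints exactly when some choice of the $e_j$ satisfies all the clauses. Append the gadget of Lemma 3, apply Lemma 4, and add the constraint that expresses $y-x\in\{-g,g\}$.

By Lemma 3(a), every valid dynamic strategy of $N$ extends to the new network. Conversely, a valid dynamic strategy of the new network restricts to one of $N_0$. Suppose that the restriction violates a deleted constraint in some scenario. Then some clause has positive defect, whichever $e_j$ are chosen. By Lemma 3(b), nature can continue that scenario so that $|y-x|<g$, which contradicts validity. ∎

To see that the linear overhead is necessary, consider $m$ executable timepoints with the constraints $X_i-Z\in\{0,2\}$. In a network containing these timepoints, call $x\in\mathbb R^m$ *admissible* if some valid dynamic strategy sets $X_i=x_i$ for all $i$ in every scenario. Theorem 11 gives a network with one disjunction and $O(m)$ links whose admissible vectors are exactly $\{0,2\}^m$.

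**Theorem 12.** *If a TCSPU with $k$ disjunctive requirement constraints and $q$ contingent links has exactly $\{0,2\}^m$ as its set of admissible vectors, then $k+q\ge m/2$.*

*Proof.* Call a timepoint *special* if it is an endpoint of a link or of a disjunctive requirement constraint. There are at most $2(k+q)$ special timepoints. Let $\delta$ denote shortest-path distance, possibly infinite, in the distance graph of the interval constraints. The zero vector is admissible and all times are nonnegative, so $\delta(X_i,Y)\ge0$ for all $i$ and $Y$.

Say that $Y$ *blocks* $i$ if $\delta(X_i,Y)<\delta(X_j,Y)$ for all $j\ne i$. A timepoint blocks at most one index. If $m>2(k+q)$, then some index $i$ is blocked by no special timepoint. Take a valid dynamic strategy $\sigma$ with $X_i=2$ and $X_j=0$ for all $j\ne i$, and define
$$\sigma'_\omega(Y)=\min\{\sigma_\omega(Y),\ 1+\delta(X_i,Y)\}.$$

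By the triangle inequality for $\delta$, these schedules satisfy all interval constraints. They leave $Z$ and the other $X_j$ at 0, and they move $X_i$ to 1. For each special $Y$, there is a $j\ne i$ with
$$\sigma_\omega(Y)\le\delta(X_j,Y)\le\delta(X_i,Y),$$
so $Y$ does not move. All durations and disjunctive constraints are therefore preserved, and $\sigma'$ is valid.

Finally, suppose that $\sigma'_\omega(Y)<\sigma'_{\omega'}(Y)$ for an executable $Y$. The smaller value is below $1+\delta(X_i,Y)$, so $\sigma'_\omega(Y)=\sigma_\omega(Y)<\sigma_{\omega'}(Y)$. Contingent timepoints have not moved, so a witness for $\sigma$ is also a witness for $\sigma'$. Thus $\sigma'$ is dynamic, and a vector with a coordinate equal to 1 is admissible. This is a contradiction. ∎

## 4. Discussion and Conclusions

For a modeler, these results sharpen the advice of [2] to remove disjunctions. When strong controllability is enough, keeping a fixed number of two-timepoint disjunctions preserves polynomial time. When dynamic controllability is needed, keeping even one gives up that guarantee unless P = PSPACE. Fixing the order of events does not restore it, and neither does using small integer bounds. Gaps in contingent durations, on the other hand, cost nothing as long as all requirement constraints are intervals.

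The results also limit several natural algorithms. Our disjunction can be read as one yes-or-no decision, taken just before the last two timepoints, that selects one of two interval constraints. The difficulty of making decisions during execution, as studied by Cui and Haslum [5], is therefore present with a single decision. A method that stores safe partial schedules as a union of convex sets can need $2^m$ sets on a network with $O(m)$ timepoints and one disjunction, by the example in Section 3.3. Lemma 5 uses only linearly many timepoints, so under the Exponential Time Hypothesis [10] no algorithm checks 1-TCSPUs with $n$ timepoints in $2^{o(n)}$ times polynomial time.

Theorem 12 suggests that disjunctions and contingent links should be counted together, and it would be useful to know whether their sum is a tractable parameter. Another direction concerns one-sided disjunctions such as $X\ge\min\{Y,Y'\}$. They leave no gap in the difference of two timepoints, and our construction does not apply to them.
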